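# The limits of average distortion for soft abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A map that is accurate along the main roads can still mislead, because one wrong turn leads to places where it is poor. Rate-distortion abstractions of Markov decision processes are maps of this kind: they are fitted to an average bisimulation distortion, while their value guarantee involves the worst case. This paper determines how much of that guarantee survives averaging. Suppose that the reference measure covers every policy up to a constant factor, and that average distortion $\delta$ is attainable with half of the rate budget. For a fixed discount $\gamma$ and bounded rewards, we show that the rate-distortion abstraction has mean value error $O(\delta^\alpha)$ at the initial state, where $\alpha=\ln(1/\gamma)/\ln(2/\gamma)$. Our main result is that, for $\gamma\ge1/2$, no soft state abstraction chosen from the state metric and the reference measure attains a better exponent. This holds even if the measure is uniform, the coverage factor is arbitrarily close to one, and the rate may be any polynomial in $1/\delta$ and in the rate that suffices for distortion $\delta$.

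## 1 Introduction

An abstraction saves resources by being accurate only where accuracy is needed. Rosas (2026) develops this idea by building soft abstractions that trade an information rate against a bisimulation distortion, averaged over a reference measure $\mu$. The accompanying certificate bounds value error by a Bellman residual plus the *worst-case* distortion. Passing from the average to the worst case costs a factor $1/\min_s\mu(s)$, which is the number of states $n$ when $\mu$ is uniform (Rosas, 2026, Theorem 1 and Proposition 2).

But is this cost real? If $\mu$ covers the states that policies visit, one would expect value error to be proportional to average distortion. Failing that, one would expect a better encoder or decoder to make it so.

This paper shows that both expectations are wrong. The abstract planner follows trajectories of its own, and each pass through the encoder and decoder can double the error they carry. Competition between this doubling and the discount produces the exponent

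$$\alpha:=\frac{\ln(1/\gamma)}{\ln(2/\gamma)}.$$

At $\gamma=0.95$ one has $\alpha\approx0.069$, so halving $\delta^\alpha$ requires dividing $\delta$ by about 23,000. The main contributions are:

- *A certificate from average distortion.* Under bounded coverage, the rate-distortion objective bounds value error with exponent $\alpha$. For uniform $\mu$, and allowing twice the rate, the factor $n$ drops to $(\ln n)^{1-\alpha}$.
- *A lower bound for all encoders and decoders.* For $\gamma\ge1/2$, neither exponent can be improved by soft state abstractions chosen from the state metric and $\mu$.
- *The price of a linear certificate.* For such abstractions, polynomial increases of the rate do not restore error $O(\delta)$. A rate exponential in that of a hard code does.
- *A small example.* The rate-distortion minimiser attains the exponent $\alpha$, up to logarithms, on a deterministic chain with its exact bisimulation metric.

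## 2 Related Work

**Bisimulation metrics and aggregation.** We use the metrics of Ferns et al. (2004) and Taylor et al. (2008). Planning through a stochastic encoder and decoder is value iteration with an averager (Gordon, 1995), for which worst-case bounds are classical (Tsitsiklis and Van Roy, 1996).

**Average-case guarantees.** Kara et al. (2023) bound value error by the expected quantisation error when transitions are Lipschitz in total variation, and Biçer et al. (2025) express this bound through occupation measures. For Wasserstein-Lipschitz transitions, the bound of Kara et al. uses the uniform quantisation error. Gelada et al. (2019) obtain an average-case Wasserstein bound by assuming that the latent value function is Lipschitz. Our results identify what averaging alone yields in the Wasserstein setting.

**Compounding errors.** Asadi et al. (2018) bound the compounding of model errors through Lipschitz constants. The closest negative result is due to Jia et al. (2024), who construct an aggregation whose coverage coefficient is exponential in the horizon although the original one is polynomial. Here the designer may choose any soft aggregation, and the Lipschitz functions are closed under Bellman updates. As in Foster et al. (2022), our reference measure puts some mass on unreachable states.

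**Information-theoretic compression.** Abel et al. (2019) treat abstraction as a rate-distortion problem, and Delimpaltadakis and Gleizer (2025) use rate-distortion converses to bound abstraction size. Our lower bound applies far above the rate-distortion function. It uses the polynomial designs of Nisan and Wigderson (1994) and the hardness of the index problem (Kremer et al., 1999). It is related in spirit to the fact that linear extension operators cannot always preserve Lipschitz constants (see Lee and Naor, 2005).

## 3 Soft abstractions and average distortion

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $0<\gamma<1$, initial distribution $p_0$, Bellman optimality operator $T$ and optimal value $V^*$. Write $H=1/(1-\gamma)$. Information is measured in nats.

A state pseudometric $\rho$, with Wasserstein distance $W_\rho$, induces the pair distortion

$$d_\rho\big((s,a),(u,b)\big)=|r(s,a)-r(u,b)|+\gamma W_\rho\big(P(\cdot|s,a),P(\cdot|u,b)\big).$$

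The *Ferns metric* is the unique solution of $\rho(s,u)=\max_a d_\rho((s,a),(u,a))$. The *lax metric* is the unique solution when the right side is replaced by the Hausdorff distance between $\{s\}\times\mathcal A$ and $\{u\}\times\mathcal A$.

**Definition 1.** A pseudometric $\rho$ is **compatible** if, for every $\ell\ge1$, the operator $T$ maps $\ell$-Lipschitz functions to $\ell$-Lipschitz functions.

Both metrics are compatible, since the backups of an $\ell$-Lipschitz function at two pairs differ by at most $\ell d_\rho$. We assume throughout that $\rho$ is compatible.

**Definition 2.** A **soft abstraction** consists of a finite set $\bar{\mathcal S}$, an encoder $\nu(\bar s|s)$ and a decoder $\eta(s|\bar s)$. Its round trip, rate and average distortion are

$$K(u|s)=\sum_{\bar s}\eta(u|\bar s)\nu(\bar s|s),\qquad I=I_\mu(S;\bar S),\qquad \bar\Delta=\sum_{s,u}\mu(s)K(u|s)\rho(s,u).$$

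Following Rosas (2026), let $\Gamma$ and $L$ average over the encoder and decoder, so that $K=\Gamma L$, and plan with $\bar T^\dagger=LT\Gamma$. The grounded fixed point $\hat V$ is the unique solution of $\hat V=KT\hat V$. We study the **value error**

$$\mathcal E:=\mathbb E_{p_0}|\hat V-V^*|.$$

Since $\bar T^\dagger$ is a $\gamma$-contraction, every abstract value function $\bar V$ satisfies

$$\mathbb E_{p_0}|\Gamma\bar V-V^*|\le H\|\bar T^\dagger\bar V-\bar V\|_\infty+\mathcal E.$$

Thus $\mathcal E$ is the error left when learning has finished. Moreover, $V^*$ is 1-Lipschitz and $\hat V-V^*=K(T\hat V-TV^*)+(KV^*-V^*)$. This gives the worst-case certificate

$$\|\hat V-V^*\|_\infty\le H\max_s\sum_uK(u|s)\rho(s,u).\tag{1}$$

**Definition 3.** The measure $\mu$ has **coverage** $C$ if, for every policy started from $p_0$ and every state $s$,

$$(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t=s)\le C\mu(s).$$

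The flat state-action planner used in the experiments of Rosas (2026) is a special case. Regard pairs as states and maps $\mathcal S\to\mathcal A$ as actions. For the lax metric, if $Q$ is $\ell$-Lipschitz for $d_\rho$ then $\max_aQ$ is $\ell$-Lipschitz for $\rho$, so $d_\rho$ is compatible. Our upper bounds therefore apply to that planner, with coverage measured on pairs.

## 4 Value error of rate-distortion abstractions

### 4.1 The rate-distortion encoder

For $\beta>0$ and a distribution $\pi$ on $\mathcal S$, let

$$\phi(s)=-\frac1\beta\ln\sum_z\pi(z)e^{-\beta\rho(s,z)}.$$

Choose $\pi$ to minimise $\mathbb E_\mu\phi$. The **rate-distortion abstraction** has $\bar{\mathcal S}=\mathcal S$, the identity decoder, and the Blahut–Arimoto encoder

$$K(z|s)=\pi(z)e^{\beta(\phi(s)-\rho(s,z))}.$$

It minimises $\bar\Delta+I/\beta$ over all channels from $\mathcal S$ to $\mathcal S$, and the minimum is $F:=\mathbb E_\mu\phi$ (Blahut, 1972). By data processing, it also minimises this objective over all soft abstractions.

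**Lemma 1.** *Let $D=\min\{\operatorname{diam}\rho,\ \beta^{-1}\ln(1/\min_s\mu(s))\}$. Then $\phi$ is 1-Lipschitz, and $\sum_zK(z|s)\rho(s,z)\le\phi(s)\le D$ for every $s$.* (Proof in Appendix A.1.)

### 4.2 A certificate from the objective

**Theorem 1 (Average-distortion certificate).** *If $\mu$ has coverage $C$, the rate-distortion abstraction satisfies*

$$\mathcal E\le2H\,(CF)^\alpha D^{1-\alpha}.$$

(Proof in Appendix A.2.)

**Corollary 1.** *Let $\mu$ be uniform on $n$ states, with coverage $C$. Suppose that some soft abstraction has rate at most $R/2$ and average distortion at most $\delta$, where $R,\delta>0$. Then the rate-distortion abstraction at $\beta=R/(2\delta)$ has rate at most $R$ and*

$$\mathcal E\le4HC^\alpha\,\delta\,\min\Big\{\frac{\ln n}{R},\ \frac{\operatorname{diam}\rho}{\delta}\Big\}^{1-\alpha}.$$

Indeed, minimality gives $\beta F\le R$, so $I\le R$ and $F\le2\delta$. The origin of the exponent can be summarised as follows.

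> **Doubling principle:** Each round trip can double the error inherited from earlier ones, while the error still attainable after $k$ steps is of order $\gamma^k$. The two meet when $2^k\delta=\gamma^k$, at the value $\delta^\alpha$.

The next section shows that a different encoder or decoder cannot prevent this doubling.

## 5 A lower bound for all soft abstractions

### 5.1 Main result

A lower bound must limit what the designer knows. If $V^*$ is known, an encoder that interpolates between its maximiser and minimiser gives $KV^*=V^*$, and hence zero error with two abstract states. We therefore ask one abstraction to serve a family of MDPs with the same metric and reference measure. This includes every method that builds its abstraction from those two inputs.

**Theorem 2 (Limits of average distortion).** *There is an absolute constant $c_0$ with the following property. Let $\gamma\in[1/2,1)$, $R\ge1$, $\varepsilon\in(0,1]$, and let $k\ge2$ be an integer. Put*

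$$\delta=(\gamma/2)^k,\qquad\Lambda=k+H+\ln R+1/\varepsilon.$$

*There is a finite family of MDPs with the same $n$ states, actions, rewards in $[-1,1]$ and initial distribution such that, for uniform $\mu$:*

1. *The Ferns and lax metrics of all members equal one pseudometric $\rho$, with $\operatorname{diam}\rho\le1$. Also, $\ln n\le\Lambda^{c_0}R/\delta$.*
2. *In every member, $\mu$ has coverage $1+\varepsilon$.*
3. *Some codebook $Z\subset\mathcal S$ has $\ln|Z|\le\Lambda^{c_0}$ and $\mathbb E_\mu\rho(S,Z)\le\delta$.*
4. *Every soft abstraction of rate at most $R$ has $\mathcal E\ge\Lambda^{-c_0}\delta^\alpha$ on some member.*

*Two variants also hold.*

- *(a) The members can have a single action, if $\rho$ is only required to be compatible.*
- *(b) The members can also share the pair distortion $d_\rho$, if item 4 is restricted to abstractions with at most $e^R$ abstract states.*

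(Proof in Appendix A.4.)

To read the theorem, fix $\gamma$ and $\varepsilon$ and let $k$ grow. With $R=e^{k^2}$, rounding to $Z$ attains distortion $\delta$ at rate $\operatorname{polylog}(1/\delta)$. Yet a rate larger than every polynomial in $1/\delta$ still leaves error $\delta^\alpha/\operatorname{polylog}(1/\delta)$.

With $R=e^{\sqrt k}$, the hypothesis of Corollary 1 holds for large $k$, and $\ln n\le\delta^{-1-o(1)}$. Hence

$$\mathcal E\ge\delta\,(\ln n)^{1-\alpha-o(1)}.$$

Both exponents in Corollary 1 are therefore optimal.

### 5.2 Codewords and decoys

The construction is a sequence of $k$ tests, each reading one hidden coordinate of the state. Passing a test leads to a *codeword*, which passes the next test. Failing leads to a *decoy*, which still gets half credit on the next test. This half credit allows the scale of the metric to double at each step. However, a decoy holds too much information to be encoded, and its reconstruction usually gets no credit.

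Let $\Theta=[m]\times\mathbb Z_q$. A **profile** is a map $y:\Theta\to[0,1]$ with at most three nonzero entries in each row $y(v,\cdot)$.

**Lemma 2.** *For integers $m,q\ge2$ there is a finite set $\Omega$ with the following structure. Each $\omega\in\Omega$ has symbols $c_v(\omega)\in\mathbb Z_q$, a $\{0,\frac12\}$-valued profile $b_\omega$ (the decoy), and $\{0,1\}$-valued profiles $u_{\omega,v}$ (the codewords), where $v\in[m]$. For uniform $\omega$:*

1. *The symbols are independent and uniform. Moreover, $u_{\omega,v}(v,c_v(\omega))=1$ and $\operatorname{supp}u_{\omega,v}\subset\operatorname{supp}b_\omega$, so that $\|u_{\omega,v}-b_\omega\|_\infty\le\frac12$.*
2. *The law of $u_{\omega,v}$ does not depend on $v$, and its support has size at most $\exp((q\ln 2m)^{O(1)})$.*
3. *If $Y$ is a random profile and $v$ is uniform and independent of $(\omega,Y)$, then*

$$\Pr\big(Y(v,c_v(\omega))>0\big)\le\frac{I(\omega;Y)}m+\frac6q.$$

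(Proof in Appendix A.3.)

### 5.3 When a linear certificate is possible

The obstruction disappears at exponentially larger rates. It suffices to record the distance from the state to every element of the codebook.

**Proposition 1.** *Suppose that $\mu$ has coverage $C$ and $\mathbb E_\mu\rho(S,Z)\le\delta$, with $\delta>0$. Some hard abstraction that depends only on $(\rho,Z,\delta)$ has rate at most $|Z|\ln(1+\operatorname{diam}\rho/\delta)$ and $\mathcal E\le3HC\delta$.* (Proof in Appendix A.5.)

The slack $\varepsilon$ is also needed in variant (a), by the standard on-policy argument (cf. Van Roy, 2006). With one action, coverage 1 means $\mu-\gamma\mu P=(1-\gamma)p_0$. The posterior decoder gives $\mu K=\mu$, so $e=|\hat V-V^*|$ satisfies $\mu e\le\gamma\mu Pe+\bar\Delta$. Thus $\mathcal E\le H\bar\Delta$.

## 6 Case study

For uniform $\mu$, Corollary 1 forces hard instances to be very large. For other reference measures, a small deterministic chain already defeats the rate-distortion minimiser.

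Fix $k\ge2$ and $\varepsilon\in(0,1]$. There is one action, an absorbing state $o$, and states $(t,j)$ for $0\le j\le t\le k$. The transitions are $(t,j)\to(t+1,j)$ for $t<k$, and $(k,j)\to o$. The only nonzero rewards are

$$r(k,j)=h_j:=(2^j+1)/2^{k+1}.$$

The chain starts at $o$. The measure $\mu$ gives mass $w=\varepsilon/(2k+2)$ to each state $z_t=(t,t)$ and the rest to $o$, so it has coverage $1+\varepsilon$.

**Proposition 2.** *Let $\rho$ be the exact bisimulation metric, $\delta=(\gamma/2)^k$ and $\beta=(2/\delta)\ln(4k/w)$. The rate-distortion abstraction has*

$$F\le\delta\qquad\text{and}\qquad\mathcal E\ge\frac{\varepsilon^3}{1024(k+1)^5}\,\delta^\alpha.$$

(Proof in Appendix A.6.)

The true chain never leaves $o$. The abstract chain occasionally slips to $z_0$, and each later round trip nearly doubles the reward it anticipates.

## 7 Conclusion

What does average distortion certify? Under bounded coverage, it certifies value error of order $\delta^\alpha$, or $\delta(\ln n)^{1-\alpha}$ for a uniform measure. Other encoders and decoders built from the same metric and measure cannot improve these exponents. A refinement rule that compares the Bellman residual with the average distortion may therefore greatly underestimate the remaining error.

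The lower bounds concern value estimates rather than greedy policies. They cover joint state-action encoders only in the single-action case, and they place mass on unreachable states. Whether a better exponent is possible when $\mu$ is the occupancy of a behaviour policy is left open.

## A Proofs

### A.1 Proof of Lemma 1

The triangle inequality gives $e^{-\beta\phi(s)}\ge e^{-\beta\rho(s,u)}e^{-\beta\phi(u)}$, so $\phi$ is 1-Lipschitz. Clearly $0\le\phi\le\operatorname{diam}\rho$. The definition of $K$ gives

$$\sum_zK(z|s)\rho(s,z)=\phi(s)-\beta^{-1}\mathrm{KL}\big(K(\cdot|s)\,\|\,\pi\big)\le\phi(s).$$

The first-order optimality conditions for $\pi$ are

$$\Phi(z):=\sum_s\mu(s)e^{\beta(\phi(s)-\rho(s,z))}\le1,\quad\text{with equality if }\pi(z)>0.\tag{2}$$

Keeping only the term $s=z$ gives $\mu(z)\le e^{-\beta\phi(z)}$, and hence $\phi\le D$. This last step is familiar from maximum likelihood for mixtures (cf. Lindsay, 1983). ∎

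### A.2 Proof of Theorem 1

For $\psi\ge0$, let $V_\psi$ be the optimal value for the state reward $\psi$. Then

$$V_\psi=\psi+\gamma\max_aP_aV_\psi,\qquad\mathbb E_{p_0}V_\psi\le HC\,\mathbb E_\mu\psi.\tag{3}$$

Set $U_0^\pm=V^*$ and $U_{j+1}^\pm=TU_j^\pm\pm2^j\phi$. By compatibility and induction, $U_j^\pm$ and $TU_j^\pm$ are $2^j$-Lipschitz. Lemma 1 then gives $|KTU_j^\pm-TU_j^\pm|\le2^j\phi$. Since $KT$ is monotone,

$$U_j^-\le(KT)^jV^*\le U_j^+.$$

A second induction gives $|U_j^\pm-V^*|\le2^{j-1}V_\phi$, because

$$|U_{j+1}^\pm-V^*|\le2^j\phi+\gamma\max_aP_a|U_j^\pm-V^*|\le2^jV_\phi.$$

By contraction, (1) and Lemma 1, we have $\|\hat V-(KT)^jV^*\|_\infty\le\gamma^jHD$. Thus, for all $j\ge0$,

$$\mathcal E\le H(\gamma^jD+2^{j-1}CF).$$

If $0<CF\le D$, take $j=\lceil\ln(D/(CF))/\ln(2/\gamma)\rceil$. Each term in the bracket is then at most $(CF)^\alpha D^{1-\alpha}$. If $CF>D$, use $\mathcal E\le HD$. If $F=0$, let $j\to\infty$. ∎

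### A.3 Proof of Lemma 2

Let $\ell=\lceil\log_2m\rceil$ and choose a prime $p\in[\ell q,2\ell q]$. Take $m$ distinct polynomials of degree less than $\ell$ over $\mathbb F_p$, and let $\chi_v\in\{0,1\}^{p^2}$ be the indicators of their graphs. Then $\langle\chi_v,\chi_v\rangle=p$, and $\langle\chi_v,\chi_{v'}\rangle<\ell$ for $v\ne v'$.

For $x\in G:=\mathbb Z_{pq}^{p^2}$, define

$$g_v(x)=\big\lfloor(\langle\chi_v,x\rangle\bmod pq)/p\big\rfloor\in\mathbb Z_q.$$

For $0\le a<q$, adding $a\chi_v$ to $x$ increases $g_v$ by $a$. It increases every other $g_{v'}$ by 0 or 1, because $a\ell<p$.

Let $\Omega=G\times\{0,\dots,q-1\}^m$. For $\omega=(z,a)$, put

$$\begin{aligned}c_v(\omega)&=g_v(z)+a_v,\\ b_\omega(v',c)&=\tfrac12\mathbf 1\{c-g_{v'}(z)\in\{0,1,a_{v'}\}\},\\ u_{\omega,v}(v',c)&=\mathbf 1\{c=g_{v'}(z+a_v\chi_v)\}.\end{aligned}$$

Item 1 follows from the preceding observation and the independence of the $a_v$. Item 2 holds because $z+a_v\chi_v$ is uniform on $G$ and $\ln|G|=p^2\ln(pq)$.

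For item 3, let $X=\sum_v\mathbf 1\{Y(v,c_v(\omega))>0\}$. If $Y$ and $\omega$ were independent, we would have

$$\mathbb Ee^X\le\big(1+3(e-1)/q\big)^m\le e^{6m/q}.$$

The variational inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$ therefore gives $\mathbb EX\le I(\omega;Y)+6m/q$. Divide by $m$. ∎

### A.4 Proof of Theorem 2

**Parameters.** Set

$$q=24k,\qquad w=\frac{\varepsilon}{16(k+1)},\qquad J=\frac{4R}{w\delta},\qquad m=\lceil4kJ\rceil,\qquad B=1+\lceil\log_2(mq)\rceil,$$

$$M=2k+2B+4,\qquad\Delta=\frac1{8M},\qquad\zeta=\frac{(1-\gamma)\Delta}{2B},\qquad\kappa=\frac w{2q^2+2B+1}.$$

Since $\ln(1/\delta)\le k\ln4$, the quantities $\ln m$, $1/\zeta$ and $1/\kappa$ are at most $\Lambda^{O(1)}$, and $m\le\Lambda^{O(1)}R/\delta$. Apply Lemma 2 with these $m$ and $q$.

**States and distances.** The base state space $\mathcal S_0$ contains:

- an absorbing state $o$, a start state $s_0$ (layer 0), and $2B$ *labels* indexed by $[B]\times\{0,1\}$;
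- in layers $1\le t\le k$, the states $(t,\sigma,y)$, where $\sigma=\pm1$ and $y$ is a profile with entries in $2^{-t}\mathbb Z$;
- in layer $k+1$, the states $(k+1,\sigma,y)$, where $\sigma=\pm1$ and $y\in2^{-k}\mathbb Z\cap[-1,1]$ is a scalar.

States with the same $(t,\sigma)$ form a *sheet*, and each remaining state is its own sheet. There are $M$ sheets. Let $\rho=\Delta$ between different sheets. Within a sheet of layer $t$, let $\rho=e_t\|y-y'\|_\infty$, where

$$e_t=\zeta(\gamma/2)^{k-t}\quad(1\le t\le k),\qquad e_{k+1}=\zeta.$$

Sheets have diameter at most $2\zeta\le\Delta$, so $\rho$ is a metric. The initial distribution gives mass $\kappa$ to $s_0$ and the rest to $o$.

**The main action.** A member of the family is specified by signs $\xi_0,\dots,\xi_k$ and coordinates $\theta_t=(v_t,j_t)\in\Theta$ for $1\le t\le k$. Below, $\omega_t$ is a fresh uniform sample conditioned on $c_{v_t}(\omega_t)=j_t$. The main action has transitions

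$$\begin{aligned}s_0&\to(1,\ \xi_0,\ 2b_{\omega_1}),\\ (t,\sigma,y)&\to\big(t+1,\ \xi_t\sigma,\ b_{\omega_{t+1}}+y(\theta_t)(u_{\omega_{t+1},v_{t+1}}-b_{\omega_{t+1}})\big)\qquad(1\le t<k),\\ (k,\sigma,y)&\to\big(k+1,\ \sigma,\ \xi_k\sigma y(\theta_k)\big).\end{aligned}$$

These are valid states by item 1 of Lemma 2. All other states move to $o$. The reward is $\zeta y$ in layer $k+1$ and zero elsewhere.

The main action satisfies

$$d_\rho\big((s,a),(u,a)\big)\le\rho(s,u).\tag{4}$$

Within a sheet of layer $t<k$, using the same $\omega_{t+1}$ for both states bounds the left side by $\frac\gamma2e_{t+1}\|y-y'\|_\infty=e_t\|y-y'\|_\infty$. Layers $k$ and $k+1$ are immediate. Between sheets, the left side is at most $2\zeta+\gamma\Delta\le\Delta$.

**Making the metric exact.** Add two kinds of actions.

- *Sheet probe* $i\in[M]$ pays $-1+(3i+\mathbf 1\{s\in\text{sheet }i\})\Delta$ and moves to $o$.
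- *Coordinate probe* $\theta\in\Theta$ pays $-1+f_\theta(s)$. Here $f_\theta$ equals $e_ty(\theta)$ in layers $1,\dots,k$, equals $\zeta(1+y)$ in layer $k+1$, and is zero elsewhere. Each such probe has a distinct $B$-bit name. From layers $1,\dots,k+1$ it moves to the label $(i,\text{bit }i\text{ of its name})$, with $i$ uniform. From other states it moves to $o$.

Since $0\le f_\theta\le2\zeta$, every probe satisfies (4). Conversely, for $s\ne u$ we find an action $a$ such that $d_\rho((s,a),(u,a'))\ge\rho(s,u)$ for every $a'$.

If the sheets differ, take the probe for the sheet of $s$. Its reward differs by at least $\Delta$ from every reward at $u$.

If the sheets agree, take a coordinate probe with $|f_\theta(s)-f_\theta(u)|=\rho(s,u)$. Any other coordinate probe is at distance at least $\gamma\Delta/B\ge2\zeta$, because the two label distributions differ by at least $1/B$ in total variation. Any remaining action differs in reward by at least $\Delta$.

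Hence $\rho$ solves both fixed-point equations, and is both the Ferns and the lax metric.

The probes do not affect values. For any kernel $K$, including the identity, the fixed point that uses only the main action has absolute value at most $H\zeta<1/4$. Its main backup is at least $-H\zeta$, while every probe backup is at most $-1/2+H\zeta$. It is therefore also the fixed point of $KT$.

From $s_0$, the main action always produces $y(\theta_t)=1$. Thus

$$V^*(s_0)=\gamma^{k+1}\zeta\,\xi,\qquad V^*(o)=0,\qquad\text{where }\xi:=\prod_{t=0}^k\xi_t.\tag{5}$$

**The reference measure.** Let $\omega$ be uniform on $\Omega$. Define the following laws, each with an independent uniform sign where the state has one.

- $\tau_0$ is uniform on $s_0$ and the labels.
- $\tau_t$ lives on layer $t$. It has $y=2b_\omega$ for $t=1$, $y=u_{\omega,1}$ for $2\le t\le k$, and $y=\pm1$ uniformly for $t=k+1$.
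- $\lambda_1=\tau_1$, and for $2\le t\le k$ the law $\lambda_t$ lives on layer $t$ with $y=b_\omega$.

None of these depends on the member. Let

$$\mu_0=w\sum_{t=0}^{k+1}\tau_t+w\delta\sum_{t=1}^k\lambda_t$$

away from $o$, and give $o$ the remaining mass, which is at least $1-\varepsilon/8$.

Under any policy, each state other than $o$ is visited at most once. Layer $t\ge1$ is reached only by taking the main action throughout. The resulting law is at most $2q\tau_t$, since it fixes the signs and conditions $\omega$ on an event of probability $1/q$. By the choice of $\kappa$, every occupancy is at most $\mu_0$ away from $o$. So $\mu_0$ has coverage $(1-\varepsilon/8)^{-1}$.

To make the measure uniform, put $\varepsilon'=\varepsilon\delta/2$ and replace each state $s$ by $1+\lfloor\mu_0(s)|\mathcal S_0|/\varepsilon'\rfloor$ copies at distance zero. Transitions and $p_0$ choose among copies uniformly, which preserves the fixed-point equations. The uniform measure on copies projects to a measure $\mu_1$ with

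$$\frac{\mu_0}{1+\varepsilon'}\le\mu_1\le\mu_0+\frac{\varepsilon'}{|\mathcal S_0|}.$$

Coverage is now at most $(1+\varepsilon/2)/(1-\varepsilon/8)\le1+\varepsilon$. Each layer has at most $2(2^{k+1}+1)^{mq}$ base states, so $\ln n\le\Lambda^{O(1)}R/\delta$. This proves items 1 and 2.

For item 3, let $Z$ contain one copy of each of the following: $o$, the two states $(1,\pm1,0)$, and every state in the support of some $\tau_t$ with $t\ne1$. Lemma 2 gives $\ln|Z|\le\Lambda^{O(1)}$. As $e_1\le4\zeta\delta$,

$$\mathbb E_\mu\rho(S,Z)\le we_1+wk\delta\Delta+\varepsilon'\Delta\le\delta.$$

An abstraction of the copies induces one of $\mathcal S_0$, by averaging the encoder over copies and projecting the decoder. Its rate under $\mu_1$ is no larger, by data processing. Its fixed point is the average of the original one over copies, so its error is no larger either. It therefore suffices to prove item 4 on $(\mathcal S_0,\mu_1)$.

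Let $\lambda_{t,\sigma}$ be $\lambda_t$ conditioned on its sign. Then $\mu_1\ge(w\delta/4)\lambda_{t,\sigma}$. Mutual information is nonnegative and concave in the input law, so rate at most $R$ implies

$$I_{\lambda_{t,\sigma}}(S;\bar S)\le J.\tag{6}$$

**The abstract chain rarely passes a test.** Draw the member uniformly at random. Starting from $S_0=s_0$, run

$$\bar S_i\sim\nu(\cdot|S_i),\qquad U_i\sim\eta(\cdot|\bar S_i),\qquad S_{i+1}\sim P(\cdot|U_i,\text{main}).$$

The decoder may jump between layers in any order. Say that layer $t\in\{0,\dots,k\}$ is *used* at time $i$ if $U_i$ lies in it. Let $N$ be the first time at which $U_i$ lies outside these layers. Let $N'\le N$ be the first time at which it lies outside them or in a layer already used. A *hit* occurs if, for some $i<N'$, we have $U_i=(t,\sigma,y)$ with $y(\theta_t)>0$. We claim that

$$\Pr(\text{hit})\le\tfrac12.\tag{7}$$

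Sample in advance the variable $\omega_t$ consumed by the first use of layer $t-1$. Equivalently, draw all $v_t$ and $\omega_t$ independently and uniformly, and set $\theta_t=(v_t,c_{v_t}(\omega_t))$.

Consider a second run, with the same randomness and stopping rule $N'$, in which every transition replaces $y(\theta_t)$ by zero. It agrees with the real run up to and including the first hit, and it does not depend on $v_1,\dots,v_k$. Let $Y_t$ be the profile with which it uses layer $t$ before stopping, or zero if it does not. A hit implies that $Y_t(\theta_t)>0$ for some $t$.

Fix $t$. Let $\mathcal H$ consist of the signs, the variables $\omega_{t'}$ with $t'\ne t$, and the second run up to its first use of layer $t-1$ (or all of it, if there is none). Then $\mathcal H$ is independent of $\omega_t$.

If layer $t-1$ is not used, $\mathcal H$ determines $Y_t$. Otherwise, given $\mathcal H$, the next state has law $\lambda_{t,\sigma}$ for a known $\sigma$. All later decoded states depend on $\omega_t$ only through the code of this one state. By (6) and data processing,

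$$I(\omega_t;Y_t)\le I(\omega_t;Y_t\mid\mathcal H)\le J.$$

Item 3 of Lemma 2 gives $\Pr(Y_t(\theta_t)>0)\le J/m+6/q\le1/(2k)$. A union bound proves (7).

**From missed tests to value error.** No reward is collected before time $N$, and $S_{N+1}=o$. For each member, therefore,

$$\hat V(s_0)=\mathbb E\big[\gamma^Nr(U_N)+\gamma^{N+1}\hat V(o)\ \big|\ \text{member}\big],$$

where both terms are zero if $N=\infty$.

For $t<k$, say that a trajectory *reads* $\xi_t$ if it uses layer $t$ before time $N$. It reads $\xi_k$ if it uses layer $k$ with $y(\theta_k)>0$ before time $N$.

Fix the coordinates $\theta_t$ and a trajectory up to time $N$. Flipping an unread sign preserves the probability of this trajectory and changes the sign of $\xi$. So only trajectories that read all $k+1$ signs contribute to $\mathbb E[\xi\gamma^Nr(U_N)]$. Such trajectories have $N\ge k+1$. If $N=k+1$, they use each layer exactly once and contain a hit. By (7),

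$$\mathbb E[\xi\gamma^Nr(U_N)]\le\zeta\big(\gamma^{k+1}\Pr(\text{hit})+\gamma^{k+2}\Pr(\text{no hit})\big)\le\zeta\gamma^{k+1}\frac{1+\gamma}2.$$

By (5), $\mathbb E[\xi V^*(s_0)]=\zeta\gamma^{k+1}$ and $V^*(o)=0$. Subtracting gives

$$\mathbb E|\hat V(s_0)-V^*(s_0)|+\mathbb E|\hat V(o)-V^*(o)|\ge\tfrac12(1-\gamma)\zeta\gamma^{k+1}.$$

Both states have initial mass at least $\kappa$, and $\gamma^k=\delta^\alpha$. The mean of $\mathcal E$ over the family is thus at least $\Lambda^{-O(1)}\delta^\alpha$, which proves item 4.

**Variant (a).** Delete the probes. By (4), $\rho$ remains compatible, and the other arguments are unchanged.

**Variant (b).** Let each state in layers $2\le t\le k+1$ carry a second profile $y^-$, with entries in $2^{-k}\mathbb Z$. The main action sets $y^-$ to the profile of the preceding state. Within these sheets, use the distance

$$\max\Big\{e_t\|y-\tilde y\|_\infty,\ \frac{e_{t-1}}\gamma\|y^--\tilde y^-\|_\infty\Big\}\le2\zeta.$$

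Add coordinate probes for the functions $e_{t-1}y^-(\theta)/\gamma$, taken to be zero in the other layers. The choice of $B$ leaves enough names.

Two main-action pairs in the same sheet of a layer $1\le t\le k$ now have $d_\rho=e_t\|y-\tilde y\|_\infty$ exactly. The earlier coupling gives the upper bound, and the recorded profile gives the lower bound. In every other comparison of distinct pairs involving a member-dependent transition, the successors lie in different sheets, so $W_\rho=\Delta$. Hence all members have the same $d_\rho$, and the fixed-point verification is unchanged.

For $t\ge2$, extend $\tau_t$ by an independent $y^-$ distributed as the profile of $\tau_{t-1}$, and extend $\lambda_t$ by $y^-=0$. The density bound becomes $2q^2$, which $\kappa$ accommodates. In $Z$, replace the recorded profile in layer 2 by zero. This keeps $\ln|Z|\le\Lambda^{O(1)}$ and adds at most $we_1/\gamma$ to the distortion, which stays below $\delta$. The bound on $\ln n$ changes by a constant factor.

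Finally, $|\bar{\mathcal S}|\le e^R$ bounds the information in a code by $R\le J$ under every input law. This replaces (6), and the last two steps apply as written. ∎

### A.5 Proof of Proposition 1

Group states by the vector $(\lfloor\rho(s,z)/\delta\rfloor)_{z\in Z}$, and decode each group to one of its members. There are at most $(1+\operatorname{diam}\rho/\delta)^{|Z|}$ groups.

For a 1-Lipschitz $f$, consider the shifted extension of McShane (1934),

$$f^+=\delta+\min_{z\in Z}\{f(z)+\rho(\cdot,z)\}.$$

It is 1-Lipschitz and satisfies $Kf\le f^+\le f+\psi$, where $\psi=2\rho(\cdot,Z)+\delta$.

Set $U_0=V^*$ and $U_{j+1}=(TU_j)^+$. These functions are 1-Lipschitz, and induction with (3) gives $(KT)^jV^*\le U_j\le V^*+V_\psi$. Using $f^-=-(-f)^+$ gives the matching lower bound. Hence $|\hat V-V^*|\le V_\psi$, and (3) yields $\mathcal E\le3HC\delta$. ∎

### A.6 Proof of Proposition 2

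For a deterministic chain, $\rho$ is the discounted sum of absolute reward differences. Here it is the path metric of $k+1$ segments joined at $o$. The state $(t,j)$ lies on segment $t$, at distance $\gamma^{k-t}h_j$ from $o$. The tip of this segment is $z_t$, and $\rho(o,z_t)\ge\rho(o,z_0)=\delta$. The lossless code shows that $F\le\beta^{-1}\ln(k+2)\le\delta$.

Along each segment, the function $\Phi$ in (2) is a positive combination of $e^{\beta x}$ and $e^{-\beta x}$, and so is strictly convex. It is at most one at both ends, hence less than one in between. Thus $\pi$ is supported on $o$ and the tips. By (2) again,

$$w\le e^{-\beta\phi(z_t)}\le\pi(z_t)+e^{-\beta\delta},\qquad e^{-\beta\delta}=\Big(\frac w{4k}\Big)^2\le\frac w2.$$

Therefore $\pi(z_t)\ge w/2$, and $K(z_0|o)\ge(w/2)e^{-\beta\delta}=w^3/(32k^2)$.

The successor of $z_{t-1}$ is $(t,t-1)$. It is closer to $z_t$ than to any other point in the support of $\pi$, by a margin of at least

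$$\gamma^{k-t}(2h_{t-1}-h_t)=\gamma^{k-t}2^{-k-1}\ge\delta/2.$$

It is therefore encoded as something other than $z_t$ with probability at most $e^{-\beta\delta/2}/\pi(z_t)\le1/(2k)$.

Starting from $o$, the decoded states are thus $z_0,\dots,z_k$ with probability at least $w^3/(64k^2)$. They then earn $h_k\ge1/2$ at time $k$. Rewards are nonnegative and $V^*(o)=0$, so $\mathcal E\ge w^3\gamma^k/(128k^2)$. Substituting $w$ and $\gamma^k=\delta^\alpha$ proves the claim. ∎
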